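# Beyond the Oracle: Measuring Class-Conditional Distribution Shift from Long-Tailed Data Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the accuracy lost in long-tailed recognition is due to class-conditional distribution (CCD) shift: a few tail instances describe their class poorly. This loss has been measured by retraining on a balanced oracle dataset, which does not exist in applications. We prove that, for softmax classifiers with weight decay, the outcome of this experiment can be predicted from the long-tailed data alone. The error tends to zero at every fixed imbalance ratio, uniformly over all normalized features and all labels, in every dimension. The result follows from a general theorem: the average output of a bounded first-order computation on a matrix of bounded norm can be estimated from a random principal submatrix of any fixed relative size. We also show that this possibility is extremely narrow. Even for logistic regression, the admissible imbalance ratio grows more slowly than every iterated logarithm of the dataset size. Light tails remove the obstruction. For sub-Gaussian features in dimension $m$, $O(m^{1-c})$ instances per class determine the performance attained with the real CCDs.

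## 1 Introduction

A long-tailed training set has two defects. Its label distribution is skewed, and its tail classes have too few instances to represent their class-conditional distributions. Re-weighting, classifier re-training and logit adjustment address the first defect (Kang et al., 2020; Menon et al., 2021).

The paper that introduced Distributionally Robust Augmentation (Anonymous, n.d.) isolated the second. Its *removing shift sampling* keeps the skewed label distribution but draws each class from the full balanced dataset. On CIFAR10-LT this raises the accuracy of classifier re-training from 77.72% to 87.07%, far more than that paper's augmentation gains for any method. The experiment tells a practitioner how much is lost to scarcity and whether collecting tail data would pay. However, it requires the very data whose value is in question.

We ask whether the outcome can be computed without the oracle. This is a problem of extrapolating a learning curve. It is easy when the tail sample is large compared with the effective dimension, but then there is little shift to measure. When the dimension is comparable to the size of the balanced dataset, the oracle model depends on instances that have never been seen. Its weights cannot be estimated, and existing formulas for its accuracy rely on a model of the data. We show that its performance can nevertheless be estimated without such a model. Our contributions are as follows.

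- **Prediction on every dataset.** At any fixed imbalance ratio, the class-wise performance after removing shift can be estimated consistently, with no distributional assumption (Theorem 1). The method applies to general first-order training, including non-convex training (Theorem 5).
- **A barrier at every iterated logarithm.** The number of unseen species can be extrapolated by a factor of order $\log n$. The performance of logistic regression cannot be extrapolated consistently by $\log\log n$, by $\log\log\log n$, or by any further iterate (Theorem 2).
- **A polynomial saving under light tails.** For arbitrary sub-Gaussian CCDs, the performance with the real CCDs can be estimated from polynomially fewer instances than the dimension (Theorem 3).

## 2 Related work

### 2.1 Long-tailed recognition

**Scarcity of tail instances.** Logit adjustment is Fisher-consistent (Menon et al., 2021), which is a statement about the real CCDs. Zhu et al. (2026) study its behavior with finite data. Chatterji et al. (2022) prove that the number of minority instances determines the minimax rate in a nonparametric model. Lyu et al. (2025) compute the overfitting of imbalanced linear classifiers on Gaussian mixtures. These works do not estimate the loss caused by scarcity on an arbitrary given dataset.

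### 2.2 Extrapolation to larger samples

**Learning curves.** Fitted scaling laws are widely used but carry no general guarantee (Viering & Loog, 2023). Rigorous predictions are available for Gaussian features (Loureiro et al., 2021), and for ridge regression under random-matrix conditions (Wei et al., 2022).

**Unseen species.** Good & Toulmin (1956) predict the number of new species in a larger sample. Orlitsky et al. (2016) show that the largest possible extrapolation factor has order $\log n$. Their statistic is a sum over separate species, whereas training couples all instances.

**Estimating learnability.** The closest work is Kong & Valiant (2018). They estimate the error of the best linear predictor from a sample sublinear in the dimension, using U-statistics indexed by paths. Their regression results use the linearity of least squares, and their classification results assume Gaussian features and logistic labels. Theorem 3 removes both classification assumptions for regularized classifiers. Theorem 1 needs no tail condition either, and it predicts the behavior of a model that overfits its finite training set. We know of no earlier result of the kind in Theorems 1 and 2.

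**Borrowed ideas.** Our programs resemble the general first-order methods of Celentano et al. (2020), with a deterministic matrix in place of a Gaussian one. Expanding polynomial iterations over trees follows Bayati et al. (2015). The lower bound uses moment matching (Raskhodnikova et al., 2009), a variant of the dual polynomial of Špalek (2008), and the Maiorana–McFarland construction (McFarland, 1973).

## 3 Measuring CCD shift without an oracle

### 3.1 Problem setup

There are $L$ classes, with features $x\in\mathbb R^m$. Fix a training label distribution $\alpha$ on $[L]$, a weight decay $\lambda>0$, and losses
$$\ell_j(u)=-\log \operatorname{softmax}(u+\Delta^j)_j$$
with fixed offsets $\Delta^j\in\mathbb R^L$. Training on the CCDs $Q=(Q_1,\dots,Q_L)$ returns
$$W(Q)=\arg\min_{W\in\mathbb R^{L\times m}}\ \sum_{j\in[L]}\alpha_j\,\mathbb E_{x\sim Q_j}\ell_j(Wx)+\frac\lambda2\|W\|_F^2. \tag{1}$$
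Suitable $\alpha$ and $\Delta$ give ERM, re-weighting, classifier re-training on frozen features, and margin or logit-adjusted losses. Removing shift changes $Q$ and leaves everything else fixed.

Fix a Lipschitz function $\psi:\mathbb R^L\to[0,1]$. The *score* $S_j(W)$ is the mean of $\psi(Wx)$ over the test data of class $j$. For example, $\psi$ can be a predicted probability, or a ramp function of the margin after post-hoc logit adjustment. Two ramps bracket the accuracy, up to the fraction of test points near the decision boundary.

Constants below may depend on $(L,\alpha,\Delta,\lambda,\psi)$. They never depend on the data or the dimension.

### 3.2 Predicting the removing-shift experiment on every dataset

A *balanced dataset* is an arbitrary collection $V$ of $M=2Ln$ points, with $n$ training points and $n$ test points in each class. We normalize the features so that
$$\frac1M\sum_{v\in V}\langle w,x_v\rangle^2\le |w|^2\qquad\text{for all }w. \tag{2}$$
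This fixes the unit in which $\lambda$ is measured. Let $W_{\rm bal}$ be the solution of (1) for the empirical CCDs of all the training points.

The *long-tailed sample* keeps each point of class $j$ independently with a known probability $p_j\ge1/\rho$. An estimator sees $n$ and the retained points.

**Theorem 1.** *For every $\rho\ge1$ and $\varepsilon>0$ there are $c>0$ and estimators $\hat S_j$ such that, for every balanced dataset satisfying (2),*
$$\Pr\big(|\hat S_j-S_j(W_{\rm bal})|>\varepsilon\big)\le 2e^{-cn}.$$
*The estimators use a bounded number of matrix-vector products with the Gram matrix of the retained points.*

The score of the model trained on the long-tailed sample can be measured directly on the retained test points. Subtracting it from $\hat S_j$ gives the gain from removing shift, class by class. Varying $\psi$ also gives the oracle's response to post-hoc adjustment.

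### 3.3 Discovering the limit of prediction

By a diagonal argument, Theorem 1 allows $\rho$ to tend to infinity with $n$ while the error tends to zero. The next result shows how slow this growth must be. Write $\exp^{(h)}$ for the $h$-fold iterated exponential.

**Theorem 2.** *Let $L=2$, $\alpha=(\frac12,\frac12)$, $\Delta=0$ and $\lambda=1$. Let $\psi(u)$ be $\frac12+u_1-u_2$ clipped to $[0,1]$. For every $h\ge1$ there are $\varepsilon,\rho_0,n_0>0$ with the following property. If $\rho\ge\rho_0$, $p_1=1$, $p_2=1/\rho$ and*
$$n_0\le n\le\exp^{(h)}(\rho),$$
*then every estimator of $S_1(W_{\rm bal})$ errs by more than $\varepsilon$ with probability at least $1/4$ on some balanced dataset satisfying (2).*

The optimization problem in this theorem is strongly convex and has condition number bounded by an absolute constant. The obstruction is purely statistical.

### 3.4 Reaching the real CCDs under light tails

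A balanced dataset is itself only a substitute for the real CCDs $P=(P_1,\dots,P_L)$. Suppose now that
$$\mathbb E_{x\sim P_j}\exp(\langle w,x\rangle^2)\le2\qquad\text{for all }j\text{ and }|w|\le1, \tag{3}$$
and evaluate $S_j$ under $P_j$.

**Theorem 3.** *For every $\varepsilon>0$ there are $k$ and $C$ such that, for all CCDs satisfying (3), $Cm^{1-1/k}$ independent instances per class suffice to estimate $S_j(W(P))$ within $\varepsilon$ with probability at least $0.99$. The running time is linear in the size of the input.*

**Remark 1.**

1. Measuring CCD shift is cheaper than overcoming it. For two standard Gaussian classes whose means differ by an unknown unit vector, beating chance by a constant requires order $m$ tail instances.
2. Theorem 3 assumes no independence between coordinates, no known covariance, and no model of $P(y\mid x)$.
3. We give no explicit value for $c$ in Theorem 1. Theorem 2 shows that no fixed tower of exponentials in $\rho/\varepsilon$ bounds $1/c$, whatever estimator is used.

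## 4 Simulating training on missing data

### 4.1 Converting training to a first-order program

An *instance* consists of a set $V$ of size $M$, inputs $e_v\in[0,1]^d$, and a fixed number of $V\times V$ matrices of operator norm at most 1. For vectors indexed by a finite set we use the root mean square norm, so that $\|a\|^2=M^{-1}\sum_v a_v^2$.

A *coin* of bias $q$ is a vector of independent Bernoulli$(q)$ entries indexed by $V$. Distinct coins are independent.

A *program* is a formula, fixed independently of the instance, of the form
$$a_v=f\big(e_v,\ \xi_v,\ (K_1a^1)_v,\dots,(K_ka^k)_v\big). \tag{4}$$
Here $\xi$ is a finite list of coins, each $K_i$ is one of the matrices, and the $a^i$ are previously defined programs. The function $f$ is $C^2$ and is bounded together with its first two derivatives. The vectors $K_ia^i$ are called *fields*.

The *depth* of $a$ is 0 if $k=0$. Otherwise it is one more than the largest depth of an $a^i$. Sums and products of programs of depth at most $t$ are again such programs.

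Finitely many steps of gradient descent on (1) form a program in the normalized Gram matrix (Appendix A.3).

### 4.2 Lowering the sampling cost of a program

A program has *cost at most $p$* if one can mark some of its coins, with biases summing to at most $p$, so that the following holds. Every vector that is multiplied by a matrix anywhere in the formula vanishes outside
$$R=\{v:\text{some marked coin equals 1 at }v\}.$$
By induction on depth, the values of such a program on $R$ depend only on the instance and the coins restricted to $R$. Costs add under sums and products.

**Proposition 4.** *For every program $a$ of depth at most $t$ and all $p,\varepsilon\in(0,1]$, there is a program $b$ of depth at most $t$ and cost at most $p$ such that $\|\mathbb Ea-\mathbb Eb\|\le\varepsilon$ on every instance.*

A field is linear, so subsampling estimates it without bias, and independent subsamples estimate its powers. The difficulty is that a field is bounded only in mean square. Its moments need not be bounded, and they need not determine the mean of a bounded function of it.

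We first run a cheap pilot estimate of the field and switch off the points where the pilot is large. The pilot is very noisy, but its noise is sub-Gaussian at every point, for every matrix. The chance of staying switched on is therefore bounded by a Gaussian weight in the hidden field, and polynomials are dense under that weight. This adds no depth, so the argument can be repeated layer by layer.

**Theorem 5.** *For every program $a$ without coins and all $p,\varepsilon\in(0,1]$, there are $c>0$ and an estimator with the following property. On every instance, given $M$ and the inputs and principal submatrices on a Bernoulli$(p)$ subset of $V$, it returns $M^{-1}\sum_va_v$ within $\varepsilon$ with probability at least $1-2e^{-cM}$.*

Theorem 5 does not use convexity. The loss may change between steps, as in deferred re-weighting. Shared parameters, such as biases or a fixed number of upper-layer weights, can be updated through the averaging matrix $M^{-1}\mathbf 1\mathbf 1^\top$.

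## 5 Conclusion

The performance lost to CCD shift is identifiable from long-tailed data alone. In the worst case it becomes identifiable extremely slowly, and under light tails the required sample is polynomially smaller than the dimension. Our guarantees keep the weight decay fixed relative to the largest feature eigenvalue, or keep the number of training steps fixed. They do not cover vanishing weight decay or deep networks trained to convergence.

## 6 Reproducibility statement

All results are theoretical. Appendix A contains the proofs and constructs the estimators.

## References

Anonymous. Beyond re-balancing: Distributionally robust augmentation against class-conditional distribution shift in long-tailed recognition. Manuscript under double-blind review, n.d.

M. Bayati, M. Lelarge, and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Annals of Applied Probability*, 2015.

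S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

N. Chatterji, S. Haque, and T. Hashimoto. Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094, 2022.

I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

B. Kang et al. Decoupling representation and classifier for long-tailed recognition. *ICLR*, 2020.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

B. Loureiro et al. Learning curves of generic features maps for realistic datasets with a teacher-student model. *NeurIPS*, 2021.

J. Lyu, K. Zhou, and Y. Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.

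R. L. McFarland. A family of difference sets in non-cyclic groups. *Journal of Combinatorial Theory A*, 1973.

A. K. Menon et al. Long-tail learning via logit adjustment. *ICLR*, 2021.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

T. Viering and M. Loog. The shape of learning curves: A review. *IEEE TPAMI*, 2023.

A. Wei, W. Hu, and J. Steinhardt. More than a toy: Random matrix models predict how real-world neural representations generalize. *ICML*, 2022.

Y.-H. Zhu et al. Generalised balanced softmax: A finite-data perspective on logit adjustment for long-tailed recognition. arXiv:2607.22258, 2026.

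## A Proofs and more theoretical analysis

We use two known results.

**Lemma 6** (Boucheron et al., 2013, Theorem 6.7, applied to $\pm Z$). *Let $Z$ be a function of independent bits, and let $Z^{(i)}$ be its value with bit $i$ flipped. If $\sum_i(Z-Z^{(i)})^2\le\sigma^2$ always, then $\Pr(|Z-\mathbb EZ|>s)\le2e^{-s^2/(2\sigma^2)}$.*

**Lemma 7** (Bernstein's weighted approximation). *For bounded continuous $f$ on $\mathbb R^k$ and $c,\delta>0$, some polynomial $P$ satisfies $|f(z)-P(z)|\le\delta e^{c|z|^2}$ for all $z$.*

To see Lemma 7, approximate $f$ on a large cube by a trigonometric polynomial bounded by $\sup|f|+1$. Then truncate the Taylor series of each $e^{i\langle\theta,z\rangle}$. The remainder is at most $|\langle\theta,z\rangle|^D/D!$, which tends to zero uniformly after multiplication by $e^{-c|z|^2}$.

### A.1 Concentration of programs

For a program or field $u$ and a coin $\xi$, let $D^\xi u$ be the matrix whose $(v,w)$ entry is the change in $u_v$ when $\xi_w$ is flipped.

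**Lemma 8.** *There is $C$, depending only on the formula for $u$, such that $\|D^\xi u\|_{\rm op}\le C$ for all instances and all values of the coins. Consequently each $u_v-\mathbb Eu_v$ is sub-Gaussian with a constant depending only on the formula.*

*Proof.* We use induction on the formula. For an input or a coin, the matrix is diagonal with entries in $\{0,\pm1\}$. For a field, $D^\xi(Ka)=K\,D^\xi a$.

Let $a=f(u^1,\dots,u^r)$, where the arguments are inputs, coins and fields. Taylor's theorem at the current values gives
$$D^\xi a=\sum_i\operatorname{diag}(\partial_if)\,D^\xi u^i+E,\qquad |E_{vw}|\le C_f\sum_i(D^\xi u^i)_{vw}^2.$$
The squared entries in any row or column of a matrix sum to at most its squared operator norm. Hence $E$ has bounded absolute row and column sums, and the Schur test bounds $\|E\|_{\rm op}$.

Finally, row $v$ of each $D^\xi u$ has bounded Euclidean length, so Lemma 6 applies to $u_v$. ∎

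### A.2 Proof of Proposition 4

We use induction on $t$, for all input dimensions at once. Programs of depth 0 have cost 0. Assume the claim for depth $t$, and let $a$ have depth at most $t+1$. No choice below depends on the instance.

We may assume that $a$ has no coins. Indeed, regard its coins as extra inputs and construct $b$ for that program. Then turn these inputs back into unmarked coins and apply Jensen's inequality. So let
$$a=f(e,K_1a^1,\dots,K_ka^k).$$

**Step 1: the pilot.** Put $q=p/(4k)$. By induction, choose programs $b^i$ of depth at most $t$ and cost at most $q$ with $\|\mathbb Eb^i-a^i\|$ sufficiently small. The deterministic vectors $\mu^i=K_i\mathbb Eb^i$ then satisfy
$$\|a-f(e,\mu)\|\le\varepsilon/4,$$
and the norms $\|\mu^i\|$ are bounded.

With fresh marked coins $\zeta^i$ of bias $q$, set
$$U^i=K_i(\zeta^ib^i/q),$$
so that $\mathbb EU^i=\mu^i$. Let $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to 1 on $|z|\le B$, and zero on $|z|\ge2B$. The program $\chi(U)$ has depth at most $t+1$ and cost at most $p/2$. Put $\omega=\mathbb E\chi(U)$.

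By Lemma 8 and Markov's inequality, $1-\omega_v\le(|\mu_v|^2+C)/B^2$. Fix $B$ so large that
$$\|(1-\omega)f(e,\mu)\|\le\varepsilon/4.$$
Lemma 8 also gives constants $C',c>0$ with
$$\omega_v\le\Pr\big(|U_v-\mu_v|\ge|\mu_v|-2B\big)\le C'e^{-c|\mu_v|^2}. \tag{5}$$

**Step 2: a polynomial.** Extend $f$ to a bounded continuous function on the whole space. Since $e_v\in[0,1]^d$, Lemma 7 and (5) provide a polynomial $P$ with
$$\|\omega\,(f(e,\mu)-P(e,\mu))\|\le\varepsilon/4.$$
It remains to approximate $\omega P(e,\mu)$ within $\varepsilon/4$, at additional cost $p/2$.

**Step 3: replacing one factor at a time.** Consider a term $g(e)\,\omega\,\mu^{i_1}\cdots\mu^{i_D}$ of $\omega P(e,\mu)$. Fix small $q',\delta>0$. We replace its factors $\mu^{i_s}$ successively by the means $\nu^s$ of programs of depth at most $t+1$ and cost at most $2q'$.

Suppose $\nu^1,\dots,\nu^{s-1}$ have been chosen. They are bounded, so by (5) the cofactor
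$$\Gamma=g(e)\,\omega\,\nu^1\cdots\nu^{s-1}\mu^{i_{s+1}}\cdots\mu^{i_D}$$
satisfies $|\Gamma_v|(1+|\mu_v|^2)\le A$ for some constant $A$.

Write $i=i_s$. Apply the induction hypothesis to the random program $b^i$. It gives $b'$ of depth at most $t$ and cost at most $q'$ with $\|\mathbb Eb'-\mathbb Eb^i\|\le\delta/A$. With a fresh marked coin $\zeta'$ of bias $q'$, put
$$U'=K_i(\zeta'b'/q'),\qquad \mu'=\mathbb EU'.$$
Then $\|\mu'-\mu^i\|\le\delta/A$. By Lemma 8, $\operatorname{Var}U'_v\le C_1$ for every $v$.

Let $\theta(z)=B'\tanh(z/B')$ and $\nu^s=\mathbb E\theta(U')$. The function $\theta$ is 1-Lipschitz, and $|\theta(z)-z|\le z^2/B'$. Compare $U'$ with $\mu^i+(U'-\mu')$, which has mean $\mu^i$, to obtain
$$|\nu^s_v-\mu^i_v|\le|\mu'_v-\mu^i_v|+\frac{(\mu^i_v)^2+C_1}{B'}.$$
For sufficiently large $B'$ it follows that
$$\|\Gamma(\nu^s-\mu^i)\|\le\delta+A(1+C_1)/B'\le2\delta.$$

After $D$ replacements the term has changed by at most $2D\delta$. The result, $g(e)\,\omega\prod_s\nu^s$, is the mean of $g(e)\chi(U)$ times the $D$ programs $\theta(U')$, each run with its own independent coins.

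Sum over the terms of $P$, and let $D_*$ be the sum of their degrees in $\mu$. Choose $2D_*\delta\le\varepsilon/4$ and $2D_*q'\le p/2$. The resulting program has depth at most $t+1$, cost at most $p$, and error at most $\varepsilon$. ∎

### A.3 Proofs of Theorems 5 and 1

**Theorem 5.** By Proposition 4, take $b$ of cost at most $p/2$ with $\|a-\mathbb Eb\|\le\varepsilon/2$. Add a marked coin $\zeta$ of bias $p/2$ and set
$$Z=\frac1M\sum_v\frac{2\zeta_vb_v}{p}.$$
Its bias is at most $\varepsilon/2$. For any coin $\xi$, the changes in $Z$ under single flips form the row vector $M^{-1}\mathbf1^\top D^\xi(2\zeta b/p)$. By Lemma 8 its squared length is $O(1/M)$. Lemma 6 gives the required tail bound.

It remains to compute $Z$ from the sample. Let $\tilde p\le p$ be the probability that some marked coin equals 1 at a given point. Keep each observed point with probability $\tilde p/p$, and draw its coins conditionally on that event. This produces $R$ and the coins on $R$ with the correct law, and $Z$ depends on nothing else. ∎

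**Theorem 1.** Let $K_{vw}=\langle x_v,x_w\rangle/M$. By (2), $\|K\|_{\rm op}\le1$. Let $e_v$ be the indicator vector of the class of $v$ and its training or test status. Put $c_v=2L\alpha_{y_v}$ for training points and $c_v=0$ for test points.

The losses $\ell_j$ have gradients bounded by $\sqrt2$ and Hessians bounded by 1. So the objective is $\lambda$-strongly convex and $(2L+\lambda)$-smooth. Its optimality condition and (2) give $\|W_{\rm bal}\|_F\le2\sqrt2L/\lambda$.

Gradient descent from zero with step $\eta=1/(2L+\lambda)$ has iterates $W_t=M^{-1}\sum_va_v^tx_v^\top$, where $a^0=0$ and
$$a^{t+1}_v=(1-\eta\lambda)a_v^t-\eta c_v\nabla\ell_{y_v}\big((Ka^t)_v\big).$$
Each of the $L$ coordinates of $a^t$ is a program. By (2), the root mean square error of the logits $Ka^t$ over all of $V$ is at most
$$\|W_t-W_{\rm bal}\|_F\le(1-\eta\lambda)^t\,2\sqrt2L/\lambda.$$

Take $t$ large, and let $\tilde\psi$ be a mollification of $\psi$ that is uniformly close to it. Then $S_j(W_{\rm bal})$ is within $\varepsilon/2$ of the average of the program
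$$2L\,\mathbf 1\{v\text{ is a test point of class }j\}\,\tilde\psi\big((Ka^t)_v\big).$$
Thin all classes to the common rate $1/\rho$ and apply Theorem 5 with accuracy $\varepsilon/2$. ∎

### A.4 Proof of Theorem 2

We construct a code that hides one bit exponentially well from subsampling but is decoded by one bounded linear map and one nonlinearity. We compose this code with itself, and then make logistic regression perform the decoding.

**Lemma 9.** *There is an absolute constant $C_0$ such that, for every $k\ge2$, there are two distributions on $\{0,\dots,k^2\}$ with the same first $k$ moments and mean at most $C_0$, one supported on even integers and the other on odd integers.*

*Proof.* Let $\Lambda=\{j^2:0\le j\le k\}\cup\{2,3\}$, and put
$$w(c)=\prod_{c'\in\Lambda\setminus\{c\}}(c'-c)^{-1}.$$
By the divided-difference formula, $\sum_cw(c)P(c)=0$ for every polynomial of degree at most $k$. Consecutive elements of $\Lambda$ have opposite parity, so $w(c)$ has sign $(-1)^c$.

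Normalize the positive and negative parts of $w$. Their common mass is at least $w(0)=1/(6(k!)^2)$. For $j\ge1$,
$$\prod_{0\le i\le k,\ i\ne j}|i^2-j^2|=\tfrac12(k-j)!\,(k+j)!\ge\tfrac12(k!)^2.$$
Hence $|w(j^2)|/w(0)\le12/|(j^2-2)(j^2-3)|$. These bounds remain summable after multiplication by $j^2$. The points 2 and 3 add at most 3 to the mean. ∎

**Lemma 10.** *There is an absolute constant $C$ such that, for every sufficiently small $\delta$, there are an even integer $D\in[\delta^{-1/2},1/(2\delta)]$, distributions $\nu_\pm$ on $\{\pm1\}^D$, and a linear map $H:\mathbb R^D\to\mathbb R^{D/2}$ satisfying:*

1. *$\|Hb\|\le\sqrt C\,\|b\|$ for all $b$.*
2. *For $b$ in the support of $\nu_\pm$, every coordinate of $\cos(\pi Hb)$ equals the corresponding sign $\pm1$.*
3. *If each bit is revealed independently with probability $\delta$, the observations under $\nu_+$ and $\nu_-$ are within $\exp(-\delta^{-1/13})$ in total variation.*

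*Proof.* Let $C\ge C_0+1$ be a power of two, and put $k=\lfloor(16C\delta)^{-1/12}\rfloor$. Let $R$ be a power of two in $[k^6,2k^6)$. Set $R'=CR$ and $D=2RR'$. The bounds on $D$ hold for small $\delta$.

Identify $R$ *symbols* and $R'$ *slots* with vector spaces over $\mathbb F_2$. For each symbol $u$, draw an independent count $c_u$ from Lemma 9, using the even law for $\nu_+$ and the odd law for $\nu_-$. Condition on $\sum_uc_u\le R'$. By Hoeffding's inequality, the excluded event has probability at most $e^{-2R/k^4}\le e^{-2k^2}$.

Arrange $c_u$ copies of each symbol $u$ uniformly among the slots, leaving the others blank. For a symbol $x$ and a slot $y$, let $z(x,y)=(-1)^{\langle x,u\rangle}$ if $y$ holds $u$, and let $z(x,y)=0$ if $y$ is blank. Represent each entry of $z$ as the average of two signs, using $(1,-1)$ for zero. These signs form $b$. Define
$$(Hb)(u,v)=\frac1R\sum_{x,y}z(x,y)(-1)^{\langle x,u\rangle+\langle y,v\rangle}.$$
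Parseval's identity gives property 1. On the supports, this expression equals $\sum_{y\text{ holds }u}(-1)^{\langle y,v\rangle}$. It has the parity of $c_u$, which gives property 2.

For property 3, fix $s\le k$ slots. The probability that they show a given pattern, containing $s_u$ copies of each $u$ and $s_\varnothing$ blanks, is
$$\frac{(R'-\sum_uc_u)_{s_\varnothing}\prod_u(c_u)_{s_u}}{(R')_s},$$
where the subscripts denote falling factorials. This is a polynomial of degree at most $k$ in the counts. Its expectation is therefore the same under both unconditioned laws.

For arbitrary counts in $[0,k^2]$, summing one slot at a time bounds the sum of its absolute values over all patterns by
$$\Big(\frac{2Rk^2+R'+k}{R'-k}\Big)^{s}\le(8k^2)^k.$$
After conditioning, the two pattern laws thus differ by $O((8k^2)^ke^{-2k^2})\le2^{-k-1}$.

Any $k$ bits depend on at most $k$ slots. More than $k$ bits are revealed with probability at most $(D\delta)^{k+1}\le2^{-k-1}$. The total variation distance is at most $2^{-k}\le\exp(-\delta^{-1/13})$. ∎

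**Step 1: composing the code.** Put $T=h+2$. Steps 2 and 3 will choose integers $J$ and $r\ge2$ depending only on $T$. Define
$$\delta_0=2r^{T+1}/\rho,\qquad \delta_{l+1}=\exp(-\delta_l^{-1/13}),$$
and let $D_{l+1}$ be the length in Lemma 10 for $\delta_l$.

A level-0 block is a single bit. To encode a sign in a level-$(l+1)$ block, apply Lemma 10 and encode each of the $D_{l+1}$ resulting signs in an independent level-$l$ block. A level-$l$ block has $s_l=D_1\cdots D_l$ bits.

Suppose that the bits are revealed at rate $\delta_0$. We claim that the two observation laws of a level-$l$ block are within $\delta_l$. Two laws within $\delta_l$ can be written as mixtures sharing a component of weight $1-\delta_l$. Hence the block's observation can be simulated from a channel that reveals its sign with probability $\delta_l$. Property 3 now proves the claim by induction.

For large $\rho$ we have $s_T\ge\delta_{h+1}^{-1/2}>\exp^{(h)}(\rho)\ge n$. Let
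$$s_*=\left\lfloor \frac{n}{2(J+1)r^{T+1}}\right\rfloor,$$
which is positive for a suitable $n_0$. Choose the largest $t$ with $s_t\le s_*$. Then $t<T$.

Encode one secret sign $\sigma$ in $\lfloor s_*/s_t\rfloor<D_{t+1}$ independent level-$t$ blocks. This gives $b\in\{\pm1\}^s$ with $s_*/2\le s\le s_*$. The observation laws for the two secrets are within
$$D_{t+1}\delta_t\le\tfrac12. \tag{6}$$

There are also fixed $s\times s$ matrices $A_l$, of norm at most $\sqrt C$, such that
$$b^0=b,\qquad b^l=\cos(\pi A_lb^{l-1}),\qquad b^t=\sigma\mathbf1. \tag{7}$$
Within each level-$l$ block, $A_l$ averages each sub-block, applies $H$, and repeats every output $2s_{l-1}$ times.

**Step 2: changing the nonlinearity.** Let $\varphi(z)$ be the unique solution $a\in(0,1)$ of
$$a=\frac1{1+e^{a+z}}.$$
The function $\varphi$ is 1-Lipschitz and decreases from 1 to 0.

For any $B$ and $\eta>0$, some finite sum $g(z)=\sum_{i\le J}\gamma_i\varphi(\kappa_iz+\beta_i)$ is bounded by 2 on $\mathbb R$ and lies within $\eta$ of $\cos(\pi z)$ on $[-B,B]$. To obtain it, taper the cosine to a smooth compactly supported function $F$. In
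$$F(z)=\int F'(\beta)\mathbf 1\{z>\beta\}\,d\beta,$$
replace the indicator by $\varphi(\kappa(\beta-z))$ with $\kappa$ large, and take a Riemann sum. Both approximations are uniform in $z$.

Replace the cosine by $g$ in (7). Every field has norm at most $2\sqrt C$. Thus each layer multiplies the previous error by at most $\pi\sqrt C$ and adds at most $\eta+6\sqrt C/B$. Choose $\eta$ and $B$, depending only on $T$, so that the final error is at most $0.01$.

Use $J$ units per coordinate for the terms of $g$. Use one further unit with zero input, whose constant output $\varphi(0)$ supplies the next layer's offsets. Repeat each final output $J+1$ times. This yields a network of width $s'=(J+1)s$:
$$z^0=\varphi(0)\,(b,\mathbf1),\qquad z^l=\varphi(B_lz^{l-1})\ \ (1\le l\le t),\qquad \|B_{t+1}z^t-\sigma\mathbf1\|\le0.01. \tag{8}$$
The matrices $B_l$ do not depend on $b$. Their norms are at most a constant $\Gamma$ depending only on $T$.

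**Step 3: building the dataset.** For $0\le l\le t+1$, represent each unit of layer $l$ by $r^{t+1-l}$ training points and equally many test points. Put layer $t+1$ in class 1, with $y_v=1$. Put the other layers in class 2, with $y_v=-1$. By the choice of $s_*$, each class has at most $n$ points of each kind. Fill the remaining places with zero feature vectors.

Define a symmetric matrix $A$ on the points representing units. If $v$ represents unit $i$ of layer $l$ and $v'$ represents unit $i'$ of layer $l-1$, set
$$A_{vv'}=A_{v'v}=(B_l)_{ii'}\,/\,r^{t+2-l}.$$
All other entries are zero. Each block has norm at most $2\Gamma/\sqrt r$, so $\|A\|_{\rm op}\le4\Gamma/\sqrt r\le1$ for large $r$.

Fix vectors $g_v$ with Gram matrix $I+A$, and put
$$x_v=\sqrt n\,y_v\tau_vg_v.$$
Here $\tau_v$ is the corresponding bit of $b$ for the first $s$ units of layer 0, and $\tau_v=1$ otherwise. Since $M=4n$ and $\|I+A\|_{\rm op}\le2$, condition (2) holds.

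Each bit of $b$ affects only its own $2r^{t+1}$ points, all in class 2. The long-tailed sample therefore reveals the bits independently with probability at most $\delta_0$, and (6) applies.

**Step 4: the trained model decodes the secret.** Let $w$ be the first row of $W_{\rm bal}$ minus the second. The optimality condition is
$$w=\frac1n\sum_{v\text{ training}}a_vy_vx_v,\qquad a_v=\frac1{1+\exp(y_v\langle w,x_v\rangle)}.$$
For a point representing a unit, put
$$f_v=\sum_{v'\text{ training}}\tau_v\tau_{v'}A_{vv'}a_{v'}.$$
Its margin is $a_v+f_v$ if it is a training point, and $f_v$ if it is a test point. Thus $a_v=\varphi(f_v)$ on training points, and this value depends only on the unit.

Collect these values into vectors $a^l\in[0,1]^{s'}$, and let $\hat z^l=\tau a^l$. Then
$$\hat z^0=\tau\,\varphi\big(r^{-1}\tau B_1^\top a^1\big),\qquad \hat z^l=\varphi\big(B_l\hat z^{l-1}+r^{-1}B_{l+1}^\top a^{l+1}\big)\quad(1\le l\le t).$$
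Each feedback term has norm at most $\Gamma/r$. Comparing with (8) gives
$$\|\hat z^0-z^0\|\le\Gamma/r,\qquad \|\hat z^l-z^l\|\le\Gamma\|\hat z^{l-1}-z^{l-1}\|+\Gamma/r.$$
For $r$ large in terms of $T$, the test margins $B_{t+1}\hat z^t$ of the last layer are within $0.02$ of $\sigma\mathbf1$ in norm.

The mean of $\psi$ over these $s'$ test points is therefore at least $0.98$ when $\sigma=1$ and at most $0.02$ when $\sigma=-1$. The zero vectors contribute equally in both cases. The two ranges of $S_1(W_{\rm bal})$ are separated by at least
$$0.96\,s'/n\ge0.12\,r^{-T-1}.$$
Set $\varepsilon=r^{-T-1}/20$. An estimate within $\varepsilon$ identifies $\sigma$. By (6), every test for a uniformly random $\sigma$ fails with probability at least $1/4$. Hence the estimator fails with that probability on some dataset. ∎

### A.5 Proof of Theorem 3

**Step 1: polynomial gradient descent.** By (3), $\mathbb E|Wx|^2\le\|W\|_F^2$ under each $P_j$. By duality, every $\mathbb R^L$-valued function $g$ satisfies
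$$\|\mathbb E[g(x)x^\top]\|_F\le(\mathbb E|g(x)|^2)^{1/2}. \tag{9}$$
Thus $W_*=W(P)$ has norm at most $\sqrt2/\lambda$. Gradient descent with step $\eta=1/(1+\lambda)$ contracts by the factor $1-\eta\lambda$.

Put $R=4/\lambda$. By (3) and Jensen's inequality, $\mathbb E\exp(|Wx|^2/R^2)\le2$ whenever $\|W\|_F\le R$. For $\delta\le1$, Lemma 7 therefore gives polynomials $G_j$ and $\Psi$ such that, throughout this ball and under every class,
$$\mathbb E|G_j(Wx)-\nabla\ell_j(Wx)|^2\le\delta^2,\qquad \mathbb E|\Psi(Wx)-\psi(Wx)|\le\delta.$$

Set $W_0=0$ and
$$W_{t+1}=(1-\eta\lambda)W_t-\eta\sum_j\alpha_j\mathbb E_{P_j}[G_j(W_tx)x^\top].$$
Induction using (9) gives
$$\|W_t-W_*\|_F\le(1-\eta\lambda)^t\|W_*\|_F+\delta/\lambda,$$
which also keeps $\|W_t\|_F\le R$. For suitable fixed $\delta$ and $t$, the number $\mathbb E_{P_j}\Psi(W_tx)$ is within $\varepsilon/2$ of $S_j(W_*)$.

**Step 2: expansion over trees.** Let $\mathcal T$ be a tree whose vertices carry class labels. Draw independent $x_v$ from the corresponding CCDs, and put
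$$F_{\mathcal T}=\prod_{uv\in\mathcal T}\langle x_u,x_v\rangle.$$
Each row of $W_t$ is a finite linear combination of vectors $\mathbb E[x_{\rm root}F_{\mathcal T}]$. This follows by induction, since a monomial of $G_j$ attaches existing rooted trees to a new root.

In the same way, $\mathbb E_{P_j}\Psi(W_tx)$ is a finite linear combination of the numbers $\mathbb EF_{\mathcal T}$. The trees and coefficients depend on neither $P$ nor $m$. Let $k$ bound the number of vertices in these trees.

**Step 3: estimating a tree.** Give each vertex its own block of $N$ instances from its class. Average $F_{\mathcal T}$ over all choices of one instance per block. This estimator is unbiased, and passing vectors from the leaves to the root computes it in $O(kNm)$ operations. Grouping pairs of terms by their shared instances bounds its variance by
$$\sum_{\varnothing\ne I\subseteq V(\mathcal T)}N^{-|I|}\,\mathbb E\big(\mathbb E[F_{\mathcal T}\mid x_I]\big)^2. \tag{10}$$

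Fix $I$ and root the tree at a vertex of $I$. For a non-root vertex $v$, define the message
$$M_v=x_v\prod_{u\text{ child of }v}\langle x_v,M_u\rangle,$$
averaged over $x_v$ if $v\notin I$. The children's messages are independent of one another and of $x_v$.

By (3), all fixed moments of $\langle w,x\rangle$ are bounded for unit $w$, and $(\mathbb E|x|^4)^{1/2}=O(m)$. Hölder's inequality gives
$$|M_v|^2\le C_k\prod_u|M_u|^2\quad(v\notin I),\qquad \mathbb E_{x_v}|M_v|^2\le C_km\prod_u|M_u|^2\quad(v\in I).$$
For the first bound, test $M_v$ against a unit vector.

At the root, $\mathbb E[F_{\mathcal T}\mid x_I]=\prod_u\langle x_{\rm root},M_u\rangle$. Its second moment over $x_{\rm root}$ is at most $C_k\prod_u|M_u|^2$. A factor $m$ thus arises only at the $|I|-1$ non-root vertices of $I$, and (10) is at most
$$C_k'\sum_{i=1}^k\frac{m^{i-1}}{N^i}.$$
For $N\ge Am^{1-1/k}$ with $A\ge1$, this is at most $kC_k'/A$. Take $A$ large and apply Chebyshev's inequality to the finitely many trees. ∎
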